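# A SHORT CONVERGENCE PROOF FOR ASYNCHRONOUS PARALLEL NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AsyFLEXA is an asynchronous block method, due to Cannelli, Facchinei, Kungurtsev, and Scutari, for minimizing a smooth nonconvex function plus a separable convex regularizer over a product of convex sets. We give a short, self-contained proof of their main theorem: almost surely, all limit points are stationary and the objective values converge. The proof needs one inequality for the block subproblems, one expectation, and two telescoping sums. It uses no Lyapunov function with memory, no martingale theorem, and no upcrossing argument. We keep their assumptions of blockwise smoothness, strongly convex surrogates, bounded delays, and selection probabilities bounded away from zero, and we require the objective to be bounded below. The iterates need not be bounded, nor the regularizer Lipschitz. The stepsizes can be any nonsummable sequence in $(0,1]$ whose upper limit is below an explicit threshold.

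***Index Terms*—** Asynchronous algorithms; inconsistent read; successive convex approximation; almost sure convergence.

## 1. INTRODUCTION

This note concerns the composite problem

$$\min_{x\in\mathcal X}\; F(x)\triangleq f(x)+G(x), \tag{1}$$

with $f$ smooth and possibly nonconvex, $G$ convex and block separable, and $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_N$ closed and convex. Large instances, such as those of sparse estimation, are often solved by several cores that update blocks of $x$ without waiting for each other. A core then works with an *inconsistent read*, a vector whose blocks come from different past iterates.

Cannelli, Facchinei, Kungurtsev, and Scutari [1] introduced such a method, AsyFLEXA, building on the synchronous scheme of [4]. In their model the delays may depend on the selected block, and both may depend on the past. Their main result [1, Theorem 1] assumes diminishing stepsizes and almost surely bounded iterates. It states that, almost surely, every limit point is stationary and the objective values converge. Its proof is deferred to the report [2].

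Our contribution is an elementary proof of this theorem, under weaker hypotheses, in three steps: i) testing the subproblem at the *current* value of the block, instead of the value that was read, gives a bound on the steps that is the same for all sample paths; ii) because this bound is not random, one expectation passes from the selected block to all blocks; and iii) the squared residual then has summable increments, so it converges, and its limit can only be zero.

The closest arguments we know are the following. The revised version [3] of [2] uses an induction and a Lyapunov function containing delayed iterates. It treats a fixed stepsize, a coercive objective, and surrogates with Lipschitz gradients, and it requires the updated block to be read without delay. It also covers nonconvex constraints and a wider class of selection rules, which we do not consider. (The original text of [2] was not available to us, so our comparison is with [3].) Razaviyayn, Hong, Luo, and Pang [5] treat the same surrogates without delays, under a stepsize condition of the same form as ours. Even in that case their proof uses the supermartingale convergence theorem followed by an upcrossing argument; see [6] for a general theorem that upgrades such summability bounds to convergence. Sun, Hannah, and Yin [7] treat delays for smooth unconstrained problems. They use a Lyapunov function that decreases on every path, and for random selection they obtain convergence of the gradient in expectation.

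Several of our ingredients are borrowed. Establishing descent on each path before using any probability is the strategy of [7]. It also appears, without delays, in [8], where a conditional Borel–Cantelli lemma passes to the unselected blocks. Absorbing the delay errors after summation goes back to [9, Sec. 7.5], and the Lipschitz continuity of the subproblem solution is from [4]. Step iii) is a discrete form of a classical relative of Barbalat's lemma: if $h$ and $h'$ are square integrable on $[0,\infty)$, then $h(t)\to0$. What we add is the choice of test point in i), which handles a stale block at no extra cost, and the observation that these pieces suffice. No result of the cited works is used in the proof.

## 2. MODEL AND ALGORITHM

Norms are Euclidean, and $\nabla_i f$ is the gradient of $f$ with respect to block $x_i$.

**Assumption A (On the problem).**

- **(A1)** The sets $\mathcal X_i\subseteq\mathbb R^{n_i}$ are nonempty, closed, and convex;
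- **(A2)** $f$ is continuously differentiable in a neighborhood of $\mathcal X$;
- **(A3)** $\|\nabla_i f(x)-\nabla_i f(y)\|\le L_f\|x-y\|$ whenever $x,y\in\mathcal X$ differ only in block $i$;
- **(A4)** $G(x)=\sum_i g_i(x_i)$, with each $g_i$ convex and continuous on $\mathcal X_i$;
- **(A5)** $F^*\triangleq\inf_{\mathcal X}F>-\infty$.

A point $\bar x\in\mathcal X$ is *stationary* if

$$\nabla f(\bar x)^T(x-\bar x)+G(x)-G(\bar x)\ge0\qquad\text{for all }x\in\mathcal X. \tag{2}$$

Equivalently, $\bar x$ is fixed by the proximal-gradient map, which is the criterion in [1].

**Block subproblems.** Each block has a surrogate $\tilde f_i:\mathcal X_i\times\mathcal X\to\mathbb R$. Its gradient in the first argument is written $\nabla\tilde f_i$.

**Assumption B (On the surrogates).** There are constants $c>0$ and $L_B\ge0$ such that, for all $i$, $u\in\mathcal X_i$, and $y,z\in\mathcal X$:

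- **(B1)** $\tilde f_i(\cdot\,;y)$ is $C^1$ and $c$-strongly convex on $\mathcal X_i$;
- **(B2)** $\nabla\tilde f_i(y_i;y)=\nabla_i f(y)$;
- **(B3)** $\|\nabla\tilde f_i(u;y)-\nabla\tilde f_i(u;z)\|\le L_B\|y-z\|$.

By strong convexity, the *best response* and the *residual*

$$\hat x_i(y)\triangleq\operatorname*{argmin}_{u\in\mathcal X_i}\ \tilde f_i(u;y)+g_i(u),\qquad r_i(y)\triangleq\hat x_i(y)-y_i, \tag{3}$$

are well defined. We put $r\triangleq(r_1,\dots,r_N)$.

**Asynchronous updates.** We work with the global description of the method [1, Algorithm 2], in which the counter $k$ advances each time some core writes a block.

---

**Algorithm 1 (AsyFLEXA)**

**Data:** $x^0\in\mathcal X$ and a deterministic sequence $\{\gamma^k\}$. Set $x^l=x^0$ for $l<0$.

For $k=0,1,\dots$

(S.1): A random pair $\omega^k=(i^k,d^k)$, consisting of a block index and a vector of delays, is drawn;

(S.2): The vector $\tilde x^k\triangleq\big(x_1^{k-d_1^k},\dots,x_N^{k-d_N^k}\big)$ is read;

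(S.3): Block $i=i^k$ becomes

$$x_i^{k+1}=x_i^k+\gamma^k\big(\hat x_i(\tilde x^k)-x_i^k\big), \tag{4}$$

and the other blocks keep their values.

---

**Assumption C (On the index–delay process).**

- **(C1)** There is an integer $\tau$ such that $d_j^k\in\{0,\dots,\tau\}$ for all $j$ and $k$;
- **(C2)** There is $p_{\min}>0$ such that $\mathbb P(i^k=i\mid\omega^0,\dots,\omega^{k-1})\ge p_{\min}$ almost surely, for all $i$ and $k$.

The iterate $x^k$ is determined by $\omega^0,\dots,\omega^{k-1}$. By C1, this history takes finitely many values for each $k$, so no question of measurability or integrability arises.

### 2.1. Examples and special cases

**Single core:** With $\tau=0$, Algorithm 1 is a randomized block method with possibly nonuniform, history-dependent probabilities.

**Partitioned variables:** If each block belongs to one core, then $\tilde x^k_{i^k}=x^k_{i^k}$. This is the case studied in [1, Corollary 2] and [3].

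**Shared variables:** If all cores may write every block, the block being updated can itself be stale. Our proof does not distinguish this case from the previous one.

### 2.2. Convergence and iteration complexity

Let $\Lambda\triangleq L_f/2+\tau L_B$.

**Assumption D (On the stepsize).** $\gamma^k\in(0,1]$, $\ \sum_k\gamma^k=\infty$, and $\Lambda\limsup_k\gamma^k<c$.

Since $\gamma^k\le1$ and $\mathcal X$ is a product of convex sets, all $x^k$ and $\tilde x^k$ lie in $\mathcal X$.

**Theorem 1.** *Under Assumptions A–D, the iterates of Algorithm 1 satisfy the following.*

*(a) Almost surely, $r(x^k)\to0$ and every limit point of $\{x^k\}$ is stationary for Problem (1).*

*(b) On every sample path, $\{F(x^k)\}$ converges to a finite limit.*

This contains [1, Theorem 1]. The hypotheses there include A–C, and their stepsizes are nonsummable and decrease to zero, which gives D. (The bound $\gamma^k\le1$ is left implicit in [1], where it is what ensures feasibility. Remark 1 below allows finitely many larger steps.) The following hypotheses of [1] are not needed:

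- boundedness of the iterates;
- Lipschitz continuity of $G$ and existence of a minimizer;
- their condition C3, on the conditional probabilities of the index–delay pairs;
- monotonicity and square summability of $\{\gamma^k\}$, and the lower bound on $\gamma^{k+1}/\gamma^k$.

The next statement gives [1, Corollary 2] without its requirement that the updated block be fresh.

**Corollary 2.** *If, in addition to Assumptions A–D, $F$ is coercive on $\mathcal X$, then $\{x^k\}$ is bounded on every path, and its distance to the set of stationary points tends to zero almost surely.*

Indeed, (b) and coercivity give boundedness, and (a) then gives the second claim. The proof of Theorem 1 also yields a rate for fixed stepsizes and a version for pseudo-deterministic selection (Remarks 2 and 3).

## 3. PROOF OF THEOREM 1

### 3.1. One inequality for the best response

**Lemma 3.** *Under Assumptions A and B, let $y,z\in\mathcal X$, $u\in\mathcal X_i$, and $v=\hat x_i(y)$. Then*

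$$\nabla\tilde f_i(u;z)^T(v-u)+g_i(v)-g_i(u)\le-c\|v-u\|^2+L_B\|y-z\|\,\|v-u\|. \tag{5}$$

*Moreover,*

$$\|\hat x_i(y)-\hat x_i(z)\|\le (L_B/c)\,\|y-z\|, \tag{6}$$

*and every zero of $r$ is stationary.*

*Proof.* The first-order optimality condition for (3) is

$$\nabla\tilde f_i(v;y)^T(v-u)+g_i(v)-g_i(u)\le0. \tag{7}$$

Replacing $\nabla\tilde f_i(v;y)$ by $\nabla\tilde f_i(u;y)$ lowers the left side by at least $c\|v-u\|^2$, by B1. Replacing $\nabla\tilde f_i(u;y)$ by $\nabla\tilde f_i(u;z)$ then raises it by at most $L_B\|y-z\|\|v-u\|$, by B3. This proves (5).

For $u=\hat x_i(z)$, the optimality condition of $u$, tested at $v$, says that the left side of (5) is nonnegative. This proves (6). Finally, if $r(y)=0$, then $v=y_i$ for every $i$, and summing (7) over the blocks gives (2) at $y$, by B2. ∎

### 3.2. The three steps

Set

$$s_k\triangleq\|\hat x_{i^k}(\tilde x^k)-x^k_{i^k}\|,\qquad a_k\triangleq\|x^{k+1}-x^k\|=\gamma^ks_k,\qquad e_k\triangleq\|\tilde x^k-x^k\|,\qquad \rho_k\triangleq\|r(x^k)\|,$$

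with $a_l=0$ for $l<0$.

**Step 1: A bound valid on every path.** Each iteration changes a single block, so $x^k-\tilde x^k$ is the sum of those increments $x^{l+1}-x^l$, $k-\tau\le l<k$, that the read has missed. Hence $e_k^2\le\tau\sum_{l=k-\tau}^{k-1}a_l^2$, and for every $K$,

$$\sum_{k<K}e_k^2\le\tau^2\sum_{k<K}a_k^2. \tag{8}$$

Let $i=i^k$, $u=x_i^k$, and $v=\hat x_i(\tilde x^k)$. The descent lemma (from A3) and the convexity of $g_i$ give

$$F(x^{k+1})\le F(x^k)+\gamma^k\big[\nabla_if(x^k)^T(v-u)+g_i(v)-g_i(u)\big]+\tfrac{L_f}{2}a_k^2 .$$

By B2, the bracket is the left side of (5) with $y=\tilde x^k$ and $z=x^k$. Therefore

$$F(x^{k+1})\le F(x^k)-c\,\gamma^ks_k^2+w_k,\qquad w_k\triangleq L_B\,a_ke_k+\tfrac{L_f}{2}a_k^2. \tag{9}$$

By Cauchy–Schwarz and (8), $\sum_{k<K}w_k\le\Lambda\sum_{k<K}a_k^2$. Summing (9) thus gives

$$\sum_{k<K}(c-\Lambda\gamma^k)\,\gamma^ks_k^2\le F(x^0)-F^*. \tag{10}$$

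By D, the factors $c-\Lambda\gamma^k$ exceed a positive constant from some deterministic index $k_0$ on. The terms with $k<k_0$ take only finitely many values as the path varies. So there is a *nonrandom* $S<\infty$ such that, on every path,

$$\sum_k\gamma^ks_k^2\le S,\qquad\text{and hence}\qquad\sum_ka_k^2\le S,\quad\sum_ke_k^2\le\tau^2S,\quad\sum_kw_k\le\Lambda S. \tag{11}$$

The sequence $F(x^k)-\sum_{l<k}w_l$ is nonincreasing by (9) and bounded below by $F^*-\Lambda S$. It therefore converges, and so does $F(x^k)$. This proves (b).

**Step 2: One expectation.** By (6), $\|r_{i^k}(x^k)\|\le s_k+(L_B/c)\,e_k$. So (11) gives, on every path,

$$\sum_k\gamma^k\|r_{i^k}(x^k)\|^2\le S'\triangleq2\big(1+\tau^2L_B^2/c^2\big)S. \tag{12}$$

The delays $d^k$ do not appear in $r_{i^k}(x^k)$, and $x^k$ is determined by the past. Thus C2 gives

$$\mathbb E\big[\|r_{i^k}(x^k)\|^2\,\big|\,\omega^0,\dots,\omega^{k-1}\big]\ge p_{\min}\sum_i\|r_i(x^k)\|^2=p_{\min}\,\rho_k^2 .$$

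Taking expectations in (12), whose terms are nonnegative, we obtain

$$\mathbb E\sum_k\gamma^k\rho_k^2\le S'/p_{\min}. \tag{13}$$

In particular, $\sum_k\gamma^k\rho_k^2<\infty$ almost surely.

**Step 3: The squared residual converges.** Fix a path on which this last sum is finite. By (6), $r$ is Lipschitz with constant $L\triangleq1+\sqrt N L_B/c$, so $|\rho_{k+1}-\rho_k|\le L\gamma^ks_k$. Using $2Ls_k\rho_k\le\rho_k^2+L^2s_k^2$ and $\gamma^k\le1$, we get

$$|\rho_{k+1}^2-\rho_k^2|\le L\gamma^ks_k\,(2\rho_k+L\gamma^ks_k)\le\gamma^k\rho_k^2+2L^2\gamma^ks_k^2 .$$

The right side is summable, so $\rho_k^2$ converges. Its limit is zero, because $\sum_k\gamma^k\rho_k^2<\infty$ while $\sum_k\gamma^k=\infty$. By continuity, $r$ vanishes at every limit point of $\{x^k\}$, and such points are stationary by Lemma 3. This proves (a). ∎

### 3.3. Remarks

**Remark 1 (Large initial steps).** Theorem 1 remains true if finitely many $\gamma^k$ exceed 1, provided the iterates stay in $\mathcal X$. Inequality (9) may fail at those indices, but this only adds a nonrandom constant to the right side of (10). Elsewhere, $\sup_k\gamma^k$ replaces the bound 1 and only the constants change.

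**Remark 2 (Iteration complexity).** Under A–C, take a fixed stepsize $\gamma\in(0,1]$ with $\Lambda\gamma<c$. Then (10) allows $S=(F(x^0)-F^*)/(c-\Lambda\gamma)$, and (13) gives

$$\min_{k<K}\mathbb E\|r(x^k)\|^2\le\frac{2\,(1+\tau^2L_B^2/c^2)\,(F(x^0)-F^*)}{p_{\min}\,\gamma\,(c-\Lambda\gamma)\,K}.$$

This is the $O(1/\epsilon)$ order found in [3], here measured by the residual $r$.

**Remark 3 (Pseudo-deterministic selection).** Replace C2 by the requirement that every block be updated in any $B+1$ consecutive iterations, and let $\{\gamma^k\}$ be nonincreasing. Then (a) holds on every path. Only the passage from (12) to $\sum_k\gamma^k\rho_k^2<\infty$ changes. For $k\ge B$, compare each $r_i(x^k)$ with $r_i(x^j)$, where $j\in[k-B,k]$ and $i^j=i$. Since $\gamma^k\le\gamma^j\le1$,

$$\gamma^k\rho_k^2\le2\sum_{j=k-B}^{k}\gamma^j\|r_{i^j}(x^j)\|^2+2NL^2B\sum_{l=k-B}^{k-1}a_l^2,$$

which is summable in $k$ by (11) and (12). We do not claim [1, Theorem 3], which has a different stepsize threshold and a different stationarity measure.

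## 4. CONCLUSIONS

Under Assumptions A–D, the convergence of AsyFLEXA follows from inequality (5) and elementary summation. The delays are handled entirely on each sample path, and probability enters once, through the bound $p_{\min}$. This explains why the dependence between blocks and delays does no harm, and why neither bounded iterates nor a fresh copy of the updated block is required.
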